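# Deterministic Bridge Regression with an Optimal Number of Ridge Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridge regression is commonly computed through a sequence of weighted ridge regressions. This paper determines how many are needed. For a fixed penalty exponent $k>1$, $k\ne2$, let $\nu=|k-2|/(2k+|k-2|)$. A deterministic method is given that finds the bridge estimate of $D$ coefficients to relative accuracy $\epsilon$ with $O(D^\nu\log^{1-\nu}(1/\epsilon)+\log(1/\epsilon))$ ridge solves, apart from a doubly logarithmic scale search in the penalized case. It covers over-determined and under-determined systems of any rank and conditioning. Earlier bounds multiply $D^\nu$ by at least a full power of $\log(1/\epsilon)$. A matching lower bound is proved for deterministic methods that access the data through ridge solves, for $\log(1/\epsilon)$ up to a fixed power of $D$.

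## 1. Introduction

Ridge regression owes much of its popularity to being a single linear solve. Bridge regression [1] replaces the squared $\ell_2$ penalty by $\sum_j|\alpha_j|^k$. For $1<k<2$ this compresses the less relevant coefficients, but the optimality conditions become nonlinear.

Toh, Molteni and Lin [2] sought to recover the bridge estimate deterministically from a few ridge-type inversions. Their Theorem 1, in primal form, is a fixed-point equation with no bound on the work needed to solve it. Their Theorem 2, in dual form, is an explicit formula, but it does not hold in general (see Section 4.1). This leaves the question of how many inversions actually suffice.

The contributions of this paper are as follows, where $L=\log(1/\epsilon)$.

- A deterministic solution is given for both forms, with no rank assumption. Its leading cost is $O(D^\nu L^{1-\nu})$ ridge solves. The best earlier bound known to us for minimum $\ell_k$-norm solutions is $O(D^\nu\log(D/\epsilon))$ [4, 5].
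- In the compressive range $1<k<2$, the dimension $D$ can be replaced by the rank of the data matrix, and hence by the sample size. This improves the rank-dependent bound of [6].
- Every deterministic method based on ridge solves is shown to need $\Omega(D^\nu L^{1-\nu})$ of them, for $L$ up to a fixed power of $D$. Both exponents are therefore optimal in this model.

## 2. Preliminaries

Given ${\bf X}\in\mathbb R^{M\times D}$, ${\bf y}\in\mathbb R^M$, $k>1$ and $\lambda>0$, the bridge estimate $\hat{\boldsymbol\alpha}$ is the unique minimizer of

$$J(\boldsymbol\alpha)=\|\boldsymbol\alpha\|_k^k+\lambda^{-1}\|{\bf y}-{\bf X}\boldsymbol\alpha\|_2^2 .$$

For $\lambda=0$, the last term stands for the constraint ${\bf X}\boldsymbol\alpha={\bf y}$, which is assumed consistent. These are the problems of Theorems 1 and 2 of [2], respectively.

A *ridge solve* takes a positive diagonal matrix ${\bf W}$ and a centre ${\bf c}$. It returns the minimizer of $(\boldsymbol\alpha-{\bf c})^T{\bf W}(\boldsymbol\alpha-{\bf c})+\lambda^{-1}\|{\bf y}-{\bf X}\boldsymbol\alpha\|_2^2$, namely

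$$\mathcal R({\bf W},{\bf c})=\begin{cases}({\bf X}^T{\bf X}+\lambda{\bf W})^{-1}({\bf X}^T{\bf y}+\lambda{\bf Wc}),&\lambda>0\ \text{(primal form)},\\ {\bf c}+{\bf W}^{-1}{\bf X}^T({\bf XW}^{-1}{\bf X}^T+\lambda{\bf I})^{+}({\bf y}-{\bf Xc}),&\lambda\ge0\ \text{(dual form)}.\end{cases}\tag{1}$$

One solve settles $k=2$, so assume $k\ne2$. Put

$$q=\max\Big\{k,\frac k{k-1}\Big\}>2,\qquad p=\frac q{q-1},\qquad \nu=\frac{q-2}{3q-2}=\frac{|k-2|}{2k+|k-2|}.$$

Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $k$. Arithmetic is exact. Products, powers and absolute values of vectors are taken elementwise.

Bubeck, Cohen, Lee and Li [3] solved $\ell_k$ regression by a homotopy in $\tilde O(D^{|1/2-1/k|})$ iterations. Adil, Kyng, Peng and Sachdeva [4] reduced this to $O(D^\nu\log(D/\epsilon))$ linear solves. Ene, Nguyen and Vladu [5] reached the same exponent with a simpler reweighting scheme. Jambulapati, Liu and Sidford [6] used Lewis weights to replace $D$ by the rank, up to logarithmic factors, when $k<2$ and $\lambda=0$. Manoj and Patel [7] refined the accelerated version of that approach. These analyses charge the full dimension factor each time the error is halved.

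Lower bounds are known for general convex functions with proximal oracles [8], and for $\ell_k$ regression with matrix–vector products [9]. We know of none for adaptively weighted least squares solves.

The upper bound below borrows the smoothing of [3], the residual problems of [4], the energy argument of [10], the reweighting and averaging of [5], and the weights of [6, 11]. Its new ingredient is an accounting across scales: each homotopy stage is charged essentially only for the coefficients of the size that it resolves. The lower bound uses a chain of the kind found in [12, 13]. What is new there is a construction that withstands arbitrary diagonal weights.

## 3. Bridge Regression by Ridge Solves

### 3.1 A common form for the primal and dual problems

Let $H(\boldsymbol\alpha)=(J(\boldsymbol\alpha)-\|\boldsymbol\alpha\|_k^k)/k$. The solutions $(\boldsymbol\alpha,{\bf u})$ of $-{\bf u}\in\partial H(\boldsymbol\alpha)$ form an affine space. A ridge solve gives the solution with ${\bf u}=\frac2k{\bf W}(\boldsymbol\alpha-{\bf c})$.

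For positive weights $\sigma_1,\dots,\sigma_D$, write

$$\int g=\sum_j\sigma_jg_j,\qquad\langle g,h\rangle=\int gh,\qquad\|h\|_\sigma^2=\int h^2,\qquad n=\sum_j\sigma_j .$$

We change variables so that $x$ always carries the exponent $q$.

- If $k>2$, take $\sigma_j=1$, $(x,v)=(\boldsymbol\alpha,{\bf u})$ and $G=H$.
- If $k<2$, take $(x,v)=(\sigma^{-1/q}{\bf u},\,\sigma^{-1/p}\boldsymbol\alpha)$ and $G(x)=H^*(-{\bf u})$. The convex conjugate $H^*$ is finite exactly on the row space of ${\bf X}$.

In both cases $G$ is a convex quadratic on an affine space $A$ and is $+\infty$ elsewhere. The relation above becomes $-v\in\partial G(x)$ with respect to $\langle\cdot,\cdot\rangle$. Call such an $(x,v)$ a *pair*. With $V=A-A$, every pair satisfies

$$G(x+h)=G(x)-\langle v,h\rangle+\tfrac12Q(h),\qquad h\in V,$$

for a fixed positive semidefinite form $Q$.

Given vectors $w>0$ and $b$, one ridge solve finds the unique pair with $v=wx+b$. Affine combinations of pairs are pairs, and two pairs satisfy $G(x')-G(x)=-\frac12\langle v+v',x'-x\rangle$. Objective values can therefore be compared without further access to the data.

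Let $\phi(t)=|t|^{q-2}t$. The bridge estimate corresponds to the pair $(x^*,v^*)$ with $v^*=\phi(x^*)$. Define $R\ge0$ by

$$R^q=\int|x^*|^q=\|\hat{\boldsymbol\alpha}\|_k^k .$$

Call $\sigma$ *admissible* if $n\ge1$ and

$$\|h\|_\infty\le\|h\|_\sigma\qquad\text{for all }h\in\operatorname{span}A.\tag{2}$$

Unit weights are always admissible, with $n=D$. The next lemma is due to [6], following [11], and its proof is included for completeness. Zero columns of ${\bf X}$ have zero coefficients and may be deleted first.

**Lemma 1.** *Let $k<2$, and let ${\bf X}$ have rank $r$ and no zero column. Admissible weights with $n=2r$ can be found from $\lceil\log_2(2D/r)\rceil$ pseudoinverses of matrices ${\bf X}\boldsymbol\Omega{\bf X}^T$ with $\boldsymbol\Omega$ diagonal.*

*Proof.* Let $\kappa_j(\sigma)$ be the maximum of $\sigma_j^{-2/q}u_j^2/\sum_i\sigma_i^{1-2/q}u_i^2$ over nonzero ${\bf u}$ in the row space. Condition (2) says that all $\kappa_j\le1$. The numbers $\sigma_j\kappa_j(\sigma)$ form the diagonal of an orthogonal projector of rank $r$, obtained from one pseudoinverse. They lie in $(0,1]$ and sum to $r$.

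The function $\log\kappa_j$ is convex, because $\min_{u_j=1}\sum_i\sigma_i^{1-2/q}u_i^2$ is concave in $\sigma$. Start from $\sigma^{(0)}_j=r/D$ and iterate $\sigma^{(t+1)}=\sigma^{(t)}\kappa(\sigma^{(t)})$. For $T=\lceil\log_2(2D/r)\rceil$, the mean $\bar\sigma$ of $\sigma^{(0)},\dots,\sigma^{(T-1)}$ satisfies

$$\kappa_j(\bar\sigma)\le(\sigma_j^{(T)}/\sigma_j^{(0)})^{1/T}\le2 .$$

Since $\kappa_j$ is homogeneous of degree $-1$, the weights $2\bar\sigma$ are admissible. ∎

For $s>1$, let $\mathcal D_s(t,h)$ be the first-order Taylor remainder of $|t|^s/s$ at $t$ with increment $h$. Taylor's formula and homogeneity give the standard estimate

$$\mathcal D_s(t,h)\asymp(|t|+|h|)^{s-2}h^2,\qquad s\in\{p,q\}.\tag{3}$$

Consequently, for $\epsilon\le1$,

$$J(\boldsymbol\alpha)-J(\hat{\boldsymbol\alpha})\le\epsilon\|\hat{\boldsymbol\alpha}\|_k^k\quad\Longrightarrow\quad\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|_k\le C\epsilon^{1/q}\|\hat{\boldsymbol\alpha}\|_k.\tag{4}$$

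Indeed, with $h=\boldsymbol\alpha-\hat{\boldsymbol\alpha}$, the objective gap is at least $k\sum_j\mathcal D_k(\hat\alpha_j,h_j)$. This is at least $c\|h\|_k^k$ if $k>2$. If $k<2$, Hölder's inequality shows that it is at least $c\|h\|_k^2(\|\hat{\boldsymbol\alpha}\|_k+\|h\|_k)^{k-2}$.

Let $\gamma(t,z)=|t|^q/q+|z|^p/p-tz$. Direct expansion gives

$$\gamma(t+h,\phi(t)+z)=\mathcal D_q(t,h)+\mathcal D_p(\phi(t),z)-hz.\tag{5}$$

The *duality gap* $\Gamma=\int\gamma(x,v)$ of a pair with coefficient vector $\boldsymbol\alpha$ satisfies

$$J(\boldsymbol\alpha)-J(\hat{\boldsymbol\alpha})\le k\Gamma,\qquad\int|x-x^*|^q\le C\Gamma.\tag{6}$$

The first inequality follows from $H(\hat{\boldsymbol\alpha})\ge H(\boldsymbol\alpha)-{\bf u}^T(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)$ and Young's inequality for ${\bf u}^T\hat{\boldsymbol\alpha}$. The second follows from (3), (5) and the monotonicity relation $\langle x-x^*,v-v^*\rangle\le0$.

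### 3.2 A smoothed approximation to the penalty

Fix admissible weights. For $\tau>0$, define $f_\tau$ by $f_\tau(0)=0$ and $f_\tau'(t)=\max(\tau,|t|)^{q-2}t$. Let $x_\tau$ minimize

$$F_\tau(x)=G(x)+\int f_\tau(x).$$

This function is $\tau^{q-2}$-strongly convex in $\|\cdot\|_\sigma$. Since $f_\tau''(t)\asymp\tau^{q-2}+|t|^{q-2}$ almost everywhere, the Taylor remainder of $f_\tau$ is $\asymp(\tau+|t|+|h|)^{q-2}h^2$.

Replacing $(x,v,G)$ by $(x/\tau,\ v/\tau^{q-1},\ \tau^{-q}G(\tau\,\cdot))$ reduces a statement at level $\tau$ to level $1$. At level $1$, given a pair $(x,v)$, put

$$g=v-f_1'(x),\qquad\ell_0=\max(1,|x|),$$

$$E_\ell(h)=Q(h)+\int\ell^{q-2}h^2,\qquad P(h)=E_{\ell_0}(h)+\int|h|^q .$$

Then

$$F_1(x+h)-F_1(x)+\langle g,h\rangle\asymp P(h),\qquad h\in V,\tag{7}$$

and $P(\eta h)\le\eta^2P(h)$ for $0\le\eta\le1$.

For any vector $\ell>0$, one ridge solve gives a pair

$$(x+d,\ f_1'(x)+\ell^{q-2}d).\tag{8}$$

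Here $d$ minimizes $\frac12E_\ell(h)-\langle g,h\rangle$ over $V$, so $\langle g,d\rangle=E_\ell(d)$.

The cost in the next lemma depends only on the normalized objective gap. The dimension does not appear.

**Lemma 2.** *Suppose that a pair $(x,v)$ and a number $m\ge1$ are given with $F_\tau(x)-\min F_\tau\le m\tau^q$. Then $O(m^\nu)$ ridge solves produce a pair whose objective gap is at most $\tau^q$.*

*Proof.* Take $\tau=1$. It suffices to reduce the bound $m$ to $(1-c)m$ in one *round* of $T=2\lceil m^\nu\rceil$ solves, since the costs of successive rounds then sum geometrically.

*The round.* Constants $K$ and $\eta$ are chosen below. For $t=0,\dots,T-1$, compute $d_t$ from (8) with $\ell=\ell_t$. If $d_t=0$, then $x=x_1$ and we are done. Otherwise put $h_t=md_t/\langle g,d_t\rangle$. This vector minimizes $E_{\ell_t}$ on

$$V_m=\{h\in V:\langle g,h\rangle=m\}.$$

Define

$$b_t=(|h_t|-K\ell_t)_+,\qquad S_t=\{j:b_{t,j}>0\},\qquad\rho_t=\|b_t/\sqrt{\ell_t}\|_\infty .$$

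Obtain $\ell_{t+1}$ by doubling $\ell_t$ on $S_t$.

Let $I$ consist of the $T/2$ indices with the smallest $\rho_t$, and let $\bar h$ be the mean of $h_t$ over $I$. Return whichever of $x$ and $x+\eta\bar h$ has smaller $F_1$. The latter is an affine combination of $x$ and the points $x+d_t$, so its pair is available.

If the initial gap is below $m/2$, there is nothing to prove. Assume it is at least $m/2$.

*A comparison direction.* Let $h^\circ=x_1-x$. Expanding $F_1$ about its minimizer, and using $1+|x_1|+|h^\circ|\asymp1+|x|+|h^\circ|$, gives $P(h^\circ)\le Cm$. Convexity gives $\langle g,h^\circ\rangle\ge m/2$. A multiple $h^*$ of $h^\circ$ therefore lies in $V_m$ and has $P(h^*)\le Cm$.

*The energy stays bounded.* Define $h_T$ in the same way, for the analysis only. Put $\mathcal E_t=E_{\ell_t}(h_t)$ and $\delta_t=h_{t+1}-h_t$. Since $h_t$ minimizes $E_{\ell_t}$ on the affine space $V_m$,

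$$\mathcal E_{t+1}-\mathcal E_t=E_{\ell_t}(\delta_t)+(2^{q-2}-1)\int_{S_t}\ell_t^{q-2}h_{t+1}^2.\tag{9}$$

Using $h_t^2\le2\delta_t^2+2h_{t+1}^2$ and summing, we get

$$Z:=\sum_{t<T}\int_{S_t}\ell_t^{q-2}h_t^2\le C_1\mathcal E_T,$$

where $C_1$ does not depend on $K$.

Let $S=\bigcup_{t<T}S_t$. If coordinate $j$ is doubled for the last time at step $t$, then $\ell_{T,j}^q\le2^qK^{-2}\ell_{t,j}^{q-2}h_{t,j}^2$. The choice $K^2=2^{q+1}C_1$ thus gives $\int_S\ell_T^q\le\mathcal E_T/2$. Since $\ell^{q-2}h^2\le\ell^q+|h|^q$,

$$\mathcal E_T\le E_{\ell_T}(h^*)\le P(h^*)+\int_S\ell_T^q\le Cm+\mathcal E_T/2 .$$

Hence $Z\le Cm$, and $\mathcal E_t\le Cm$ for all $t$.

*The excess is small on $I$.* We have $b_{t+1}\le b_t+|\delta_t|$, and $\ell_t\ge1$ is doubled wherever $b_t>0$. Therefore

$$\rho_{t+1}\le\rho_t/\sqrt2+\|\delta_t\|_\infty .$$

By (2) and (9), $\rho_0^2\le\mathcal E_0$ and $\|\delta_t\|_\infty^2\le\mathcal E_{t+1}-\mathcal E_t$. The triangle inequality for sequences in $\ell_2$ gives

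$$\sum_{t<T}\rho_t^2\le(1-2^{-1/2})^{-2}\,\mathcal E_T\le Cm .$$

Thus $\rho_t^2\le Cm/T$ for $t\in I$.

*The mean is a descent direction.* At a fixed coordinate, the values of $\ell_t$ at the times when $b_t>0$ are $\ell_0,2\ell_0,4\ell_0,\dots$. Any fixed negative power of these has a bounded sum. Hölder's inequality therefore gives, coordinatewise,

$$\Big(\sum_{t\in I}b_t\Big)^q\le C\sum_{t\in I}\ell_t^{(q-2)/2}b_t^q\le C\sum_{t\in I}\rho_t^{q-2}\ell_t^{q-2}b_t^2 .$$

The integral of the right side is at most $C(m/T)^{(q-2)/2}Z$. Also $|h_t|=\min(|h_t|,K\ell_t)+b_t$, and $\int\min(|h_t|,K\ell_t)^q\le K^{q-2}\mathcal E_t$. It follows that

$$\int|\bar h|^q\le Cm+Cm\,\frac{m^{(q-2)/2}}{T^{(3q-2)/2}}\le Cm,$$

because $T\ge m^\nu$. By convexity $E_{\ell_0}(\bar h)\le\mathcal E_T$, so $P(\bar h)\le Cm$. Now (7) yields

$$F_1(x+\eta\bar h)\le F_1(x)-\eta m+C\eta^2m .$$

For a small constant $\eta$, the new gap is at most $(1-\eta/2)m$. ∎

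Call a pair *centred at $\tau$* if $F_\tau(x)-\min F_\tau\le\tau^q$. The cost of moving from $\tau$ to $\tau/2$ is governed by

$$N_\tau(x)=\tau^{-2}\int_{|x|\le\tau}x^2 .$$

This quantity ignores coordinates larger than $\tau$ and discounts those much smaller.

The vector $f_\tau'(x^*)-\phi(x^*)$ belongs to $\partial F_\tau(x^*)$, and its absolute value is at most $\tau^{q-2}|x^*|1_{|x^*|\le\tau}$. Strong convexity gives

$$\|x_\tau-x^*\|_\sigma^2\le\tau^2N_\tau(x^*)\le\|x^*\|_\sigma^2.\tag{10}$$

**Lemma 3.** *If $(x,v)$ is centred at $\tau$, then:*

*(a) $F_{\tau/2}(x)-\min F_{\tau/2}\le C_2(1+N_\tau(x))(\tau/2)^q$, for a constant $C_2\ge1$;*

*(b) $N_\tau(x)\le C(1+N_{2\tau}(x^*))$;*

*(c) one ridge solve gives a pair with $\Gamma\le Cn\tau^q$.*

*Proof.* Take $\tau=1$. Centring and (7) imply

$$\langle g,h\rangle\le1+CP(h),\qquad h\in V.\tag{11}$$

(a) Let $\zeta=f_1'(x)-f_{1/2}'(x)$, so that $\|\zeta\|_\sigma^2\le N_1(x)$. The Taylor remainders of $f_1$ and $f_{1/2}$ are comparable. Applying (11) to $\eta h$, with $0<\eta\le1$, gives

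$$\begin{aligned}F_{1/2}(x)-F_{1/2}(x+h)&\le\langle g+\zeta,h\rangle-cP(h)\\&\le\eta^{-1}(1+N_1(x))+(C\eta-c)P(h).\end{aligned}$$

Choose $\eta\le c/C$.

(b) For real $s,t$, we have $s^21_{|s|\le1}\le2t^21_{|t|\le2}+2(s-t)^2$. Hence

$$N_1(x)\le8N_2(x^*)+2\|x-x^*\|_\sigma^2 .$$

Strong convexity gives $\|x-x_1\|_\sigma^2\le2$. Combine this with (10) and $N_1(x^*)\le4N_2(x^*)$.

(c) Use (8) with $\ell=\ell_0$, and let $\mathcal E=E_{\ell_0}(d)=\langle g,d\rangle$. If $d\ne0$, then $h=d/\sqrt{\mathcal E}$ has $\|h\|_\infty\le1$ by (2), so $P(h)\le2$. Then (11) gives $\mathcal E\le C$, and hence $\|d\|_\infty\le C$.

Where $|x|\le1$, both entries of the new pair are bounded, so $\gamma\le C$. Where $|x|>1$, apply (5) with $t=x$, $h=d$ and $z=|x|^{q-2}d$. Since $|\phi(x)|^{p-2}=|x|^{2-q}$, estimate (3) gives $\gamma\le C|x|^{q-2}d^2$. Therefore $\Gamma\le Cn+C\mathcal E\le Cn$. ∎

### 3.3 Bridge regression in primal and dual form

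Put $\Lambda=0$ if $\lambda=0$ or $\hat{\boldsymbol\alpha}={\bf 0}$. Otherwise put $\Lambda=\log\big(2+\big|\log\|\hat{\boldsymbol\alpha}\|_k\big|\big)$.

**Theorem 1.** *Let $k>1$, $k\ne2$, $\lambda\ge0$, $0<\epsilon\le1/2$ and $L=\log(1/\epsilon)$. Let ${\bf X},{\bf y}$ be arbitrary, with ${\bf X}\boldsymbol\alpha={\bf y}$ consistent if $\lambda=0$. A deterministic method returns $\boldsymbol\alpha$ satisfying*

$$J(\boldsymbol\alpha)-J(\hat{\boldsymbol\alpha})\le\epsilon\|\hat{\boldsymbol\alpha}\|_k^k,\qquad\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|_k\le\epsilon\|\hat{\boldsymbol\alpha}\|_k\tag{12}$$

*after at most*

$$C\big(D^\nu L^{1-\nu}+L+\Lambda\big)\tag{13}$$

*ridge solves, with no other access to the data. In particular, ${\bf X}\boldsymbol\alpha={\bf y}$ holds exactly when $\lambda=0$. If $k<2$, then after the preprocessing of Lemma 1, $D$ can be replaced in (13) by $\operatorname{rank}{\bf X}\le\min(M,D)$.*

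*Proof.* We prove (13) with $n$ in place of $D$, for any admissible weights. By (4), it suffices to obtain the first inequality in (12) and then replace $\epsilon$ by $c\epsilon^q$.

*Initialization.* Let $z_\tau$ be the first entry of the pair with $v=\tau^{q-2}x$. It minimizes $G+\frac12\tau^{q-2}\|\cdot\|_\sigma^2$, so $\|z_\tau\|_\sigma$ is nonincreasing in $\tau$. We have $z_1=0$ exactly when $\hat{\boldsymbol\alpha}={\bf 0}$, and in that case we stop.

Say that $\tau$ *passes* if $\|z_\tau\|_\sigma\le\tau$. This property is monotone in $\tau$, and by (2) it implies $z_\tau=x_\tau$. Every $\tau\ge2\|x^*\|_\sigma$ passes: (10) gives $\|x_\tau\|_\sigma\le\tau$, and then $x_\tau=z_\tau$ by (2).

Conversely, suppose that $\tau$ passes. Then $\int|z_\tau|^q\le\tau^q$. Monotonicity gives $\langle\phi(x^*)-\tau^{q-2}z_\tau,\ x^*-z_\tau\rangle\le0$, and Hölder's inequality turns this into

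$$R^q\le R^{q-1}\tau+\tau^{q-1}\sqrt n\,R .$$

Hence $R\le2\sqrt n\,\tau$.

Put $\bar\tau=Rn^{-1/q}$, so that $\|x^*\|_\sigma\le\sqrt n\,\bar\tau$. The least passing power of two, $\tau_0$, satisfies

$$R/(2\sqrt n)\le\tau_0\le4\sqrt n\,\bar\tau .$$

Doubling and bisection on its integer exponent find it in $O(\Lambda+\log(2n))$ solves when $\lambda>0$. When $\lambda=0$ one solve suffices, because $\mathcal R(t{\bf W},{\bf 0})$ does not depend on $t>0$. We now have a pair centred at $\tau_0$.

*Stages.* Let $\tau_s=2^{-s}\tau_0$. At stage $s$ we hold a pair $(x,v)$ centred at $\tau_s$. Compute the pair $(x',v')$ of Lemma 3(c), and return its coefficient vector if its duality gap satisfies

$$\Gamma\le c_0\epsilon\int|x'|^q.\tag{14}$$

Otherwise apply Lemma 2 to $(x,v)$ at level $\tau_{s+1}$, with the computable value $m=C_2(1+N_{\tau_s}(x))$.

By (6), each of $R^q$ and $\int|x'|^q$ is at most $2^{q-1}$ times the other plus $C\Gamma$. For small $c_0$, the test (14) therefore implies $k\Gamma\le\epsilon R^q$, which proves correctness. The test also succeeds whenever $\Gamma\le c\epsilon R^q$. By Lemma 3(c), the method stops once $\tau_s^q\le c\epsilon\bar\tau^q$.

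*Total cost.* Put $n_s=N_{2\tau_s}(x^*)$. By Lemmas 2 and 3, stage $s$ costs $O(1+n_s^\nu)$ solves. Each coordinate contributes a geometric series to the sum of the $n_s$:

$$\sum_sn_s=\sum_j\sigma_j\sum_{s:\,2\tau_s\ge|x_j^*|}\Big(\frac{x_j^*}{2\tau_s}\Big)^2\le\frac43\sum_{j:\,x_j^*\ne0}\sigma_j\le\frac43\,n.\tag{15}$$

There are $O(\log(2n))$ stages with $\tau_s>\bar\tau$. They satisfy $n_s\le n(\bar\tau/\tau_s)^2$, so together they cost $O(n^\nu)$. There are $O(L)$ remaining stages. By (15) and Hölder's inequality, these cost $O(L+n^\nu L^{1-\nu})$. ∎

**Remark 1.** Apart from $\Lambda$, the bound (13) is smaller than $D^\nu\log(D/\epsilon)$ by a factor of order at least $\min(D,L)^\nu$. This comparison is for fixed $k$. Our constants have not been optimized, whereas those of [4, 5] are polynomial in $q$.

### 3.4 Extension to multiple outputs

For several target vectors, such as the columns of a one-hot class encoding, the objective separates. Theorem 1 applies to each output, and the costs add. The weights of Lemma 1 depend only on ${\bf X}$ and $k$, so they are computed once.

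### 3.5 Optimality analysis

A *ridge method* is a deterministic procedure that knows $M,D,k,\lambda,\epsilon$ and learns about the data only through (1). Its queries $({\bf W},{\bf c})$ and its output may be arbitrary functions of the earlier answers. The method of Theorem 1 with unit weights is an example, and so is the primal iteration of [2].

**Theorem 2.** *For each $k>1$, $k\ne2$, there are $c,\epsilon_0,D_0>0$ with the following property. Let $\lambda\ge0$, $D\ge D_0$ and*

$$\exp\big(-D^{4/(3q+2)}\big)\le\epsilon\le\epsilon_0 .$$

*Every ridge method that guarantees $\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|_k\le\epsilon\|\hat{\boldsymbol\alpha}\|_k$ makes at least $cD^\nu L^{1-\nu}$ solves on some data with $\Lambda=O(\log\log D)$. The data can be taken under-determined with full row rank if $\lambda=0$, and over-determined with full column rank if $\lambda>0$.*

The data are built while the method runs. In this subsection, inner products are unweighted and $n$ denotes a block length.

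Take $B$ disjoint blocks of $n$ coordinates, with $3\mid n$. Let $T\ge1$ satisfy $N:=BT\le n/60$, and assign the index $i\in\{0,\dots,N-1\}$ to block $\lfloor i/T\rfloor$. We shall choose an orthonormal family ${\bf e}_i,{\bf f}_i$ supported in the assigned blocks. Each ${\bf e}_i$ will be close to a signed coordinate vector, and each ${\bf f}_i$ will be spread out.

Put $({\bf a}_i,{\bf b}_i)=({\bf e}_i,{\bf f}_i)$ if $k>2$, and $({\bf a}_i,{\bf b}_i)=({\bf f}_i,{\bf e}_i)$ if $k<2$. With ${\bf a}_N={\bf b}_N={\bf 0}$, define

$$\boldsymbol\xi_0={\bf a}_0+{\bf b}_0,\qquad\boldsymbol\xi_i=({\bf b}_{i-1}-{\bf a}_{i-1})+({\bf a}_i+{\bf b}_i),\quad1\le i\le N .$$

A bar, as in $\bar{\bf e}$, denotes a sum over any initial segment of the indices assigned to one block.

**Lemma 4.** *Fix $q>2$. On receiving each query $({\bf W}_t,{\bf c}_t)$, $0\le t<N$, one can choose ${\bf e}_t,{\bf f}_t$ and an answer $\boldsymbol\alpha_t\in\boldsymbol\xi_0+\operatorname{span}(\boldsymbol\xi_1,\dots,\boldsymbol\xi_t)$ so that, at the end:*

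*(a) ${\bf u}_t={\bf W}_t(\boldsymbol\alpha_t-{\bf c}_t)$ is orthogonal to $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$, and to ${\bf e}_i,{\bf f}_i$ for all $i>t$;*

*(b) each $\bar{\bf e}$ is within Euclidean distance $11T\sqrt{B/n}$ of a vector with at most $T$ nonzero entries, all equal to $\pm1$;*

*(c) each $\bar{\bf f}$ satisfies $\|\bar{\bf f}\|_q\le2\sqrt{qT}\,n^{1/q-1/2}$.*

*Proof.* At step $t$, let ${\bf s}$ be the sum of the earlier ${\bf f}_i$ in the current block. We require both new vectors to be orthogonal to

$${\bf e}_i,\ {\bf f}_i,\ {\bf W}_t{\bf e}_i,\ {\bf W}_t{\bf f}_i,\ {\bf u}_i\quad(i<t),\qquad{\bf W}_t{\bf c}_t,\qquad\phi({\bf s}).\tag{16}$$

These are at most $5N$ conditions. Sort the coordinates of the block by their weights in ${\bf W}_t$, and divide them into lower, middle and upper thirds.

*Choice of ${\bf e}_t$.* On the middle third, let $\Pi$ project orthogonally onto the span of the restrictions of the vectors (16). Its trace is at most $5N$. At least $n/6$ coordinates in this third have not been selected at an earlier step. Select one, $j$, whose coordinate vector satisfies $\|\Pi{\bf 1}_j\|_2^2\le30N/n\le1/2$.

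Let ${\bf e}_t$ be the normalization of $\pm({\bf 1}_j-\Pi{\bf 1}_j)$. It differs from $\pm{\bf 1}_j$ by an error of squared length at most $120N/n$. Choose the sign so that this error has nonpositive inner product with the sum of the earlier errors in the block. Every partial sum of errors then has squared length at most $120TN/n$, which proves (b).

*Choice of ${\bf f}_t$.* On the lower third, intersect the cube $[-1,1]^{n/3}$ with the subspace orthogonal to (16). A vertex of this polytope has at least $n/3-5N\ge n/4$ entries equal to $\pm1$. Normalizing it gives a unit vector ${\bf f}_-$ with $\|{\bf f}_-\|_\infty\le2/\sqrt n$. Obtain ${\bf f}_+$ in the same way on the upper third. The ordering of the weights gives

$${\bf f}_-^T{\bf W}_t{\bf f}_-\le{\bf e}_t^T{\bf W}_t{\bf e}_t\le{\bf f}_+^T{\bf W}_t{\bf f}_+ .$$

For some angle $\vartheta$, the unit vector ${\bf f}_t=\cos\vartheta\,{\bf f}_-+\sin\vartheta\,{\bf f}_+$ therefore satisfies

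$${\bf f}_t^T{\bf W}_t{\bf f}_t={\bf e}_t^T{\bf W}_t{\bf e}_t.\tag{17}$$

Its support is disjoint from that of ${\bf e}_t$, and $\|{\bf f}_t\|_q\le2n^{1/q-1/2}$. The second derivative of $\|\cdot\|_q^2$ in a direction $h$ is at most $2(q-1)\|h\|_q^2$. Since ${\bf f}_t\perp\phi({\bf s})$,

$$\|{\bf s}+{\bf f}_t\|_q^2\le\|{\bf s}\|_q^2+(q-1)\|{\bf f}_t\|_q^2 .$$

This proves (c).

*The answer.* Let $\boldsymbol\alpha_t$ minimize $(\boldsymbol\alpha-{\bf c}_t)^T{\bf W}_t(\boldsymbol\alpha-{\bf c}_t)$ on $\boldsymbol\xi_0+\operatorname{span}(\boldsymbol\xi_1,\dots,\boldsymbol\xi_t)$. Then ${\bf u}_t\perp\boldsymbol\xi_1,\dots,\boldsymbol\xi_t$.

For some scalar $z$, the vector $\boldsymbol\alpha_t$ equals $z({\bf a}_t+{\bf b}_t)$ plus a combination of earlier ${\bf e}_i,{\bf f}_i$. By (16) and (17),

$$({\bf b}_t-{\bf a}_t)^T{\bf u}_t=z\,({\bf b}_t^T{\bf W}_t{\bf b}_t-{\bf a}_t^T{\bf W}_t{\bf a}_t)=0 .$$

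All later ${\bf e}_i,{\bf f}_i$ are chosen orthogonal to ${\bf u}_t$. This proves (a). ∎

*Proof of Theorem 2.* First let $\lambda=0$.

*Parameters.* Take an integer $2\le B\le D^{4/(3q+2)}$. Put $n=3\lfloor D/(3B)\rfloor$ and $T=\lfloor\kappa n^\nu\rfloor$, where the constant $\kappa\le1$ is fixed below. For large $D$ we have $n\ge D/(2B)\ge\sqrt D/2$ and $T\ge\kappa n^\nu/2$. From $B^{(3q+2)/4}\le D\le2Bn$ we get

$$B\le2n^{4/(3q-2)}\le2(n/T)^{2/q}.\tag{18}$$

In particular $BT\le2n^{(q+2)/(3q-2)}\le n/60$ for large $D$.

*Two indistinguishable systems.* Answer the first $(B-1)T$ queries of the method by Lemma 4, and complete the construction with dummy queries. Let ${\bf X}$ have orthonormal rows and kernel $\operatorname{span}(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{N-1})$, and put ${\bf y}={\bf X}\boldsymbol\xi_0$. The $\boldsymbol\xi_i$ are mutually orthogonal, so $M=D-N+1$ is fixed in advance and $\|{\bf y}\|_2=\sqrt2$. The feasible vectors are

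$$\sum_{i<N}\big[(z_i-z_{i+1}){\bf a}_i+(z_i+z_{i+1}){\bf b}_i\big],\qquad z_0=1,\quad z_N=0.\tag{19}$$

By Lemma 4(a), the answers given are the true ridge solves for $({\bf X},{\bf y})$. They are also the true solves for $({\bf XU},{\bf y})$, where ${\bf U}$ changes the signs of the coordinates in the last block. The two bridge estimates are $\hat{\boldsymbol\alpha}$ and ${\bf U}\hat{\boldsymbol\alpha}$. If the method stops within $(B-1)T$ solves, its relative error on one of the two systems is therefore at least

$$\|\hat{\boldsymbol\alpha}_{\rm last}\|_k/\|\hat{\boldsymbol\alpha}\|_k,\tag{20}$$

where $\hat{\boldsymbol\alpha}_{\rm last}$ is the restriction to the last block. We show that (20) is at least $\delta^B$ for a constant $\delta>0$.

*Estimates in one block.* By (18), the error in Lemma 4(b) has Euclidean length at most $CT^{1/p}n^{1/2-1/p}$. Its $\ell_p$-norm is thus at most $CT^{1/p}$. Since $T^2\le n$, its $\ell_q$-norm is at most $CT^{1/q}$. Together with Lemma 4(c) and $\|\bar{\bf f}\|_2\le\sqrt T$, this gives

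$$\|\bar{\bf e}\|_s\le CT^{1/s},\qquad\|\bar{\bf f}\|_s\le C\sqrt T\,n^{1/s-1/2},\qquad s\in\{p,q\}.$$

Put $\Theta=T^{-1/p}$ if $k>2$, and $\Theta=T^{-1/2}n^{1/2-1/q}$ if $k<2$. Since $\nu(1/2+1/p)=1/2-1/q$, we have $T^{1/2+1/p}n^{1/q-1/2}\le\kappa$. In both cases it follows that

$$\|\bar{\bf a}\|_{k/(k-1)}\le C_0/\Theta,\qquad\|\bar{\bf a}\|_k\le C_0T\Theta,\qquad\|\bar{\bf b}\|_k\le C_0\kappa\Theta,$$

with $C_0\ge1$ independent of $\kappa$. Fix $\kappa=1/(4C_0^2)$.

For block $s$, let $\Phi_s(z,z')$ be the least $\ell_k$-norm of its part of the sum (19), given the end values $z_{sT}=z$ and $z_{(s+1)T}=z'$. This is a seminorm on $\mathbb R^2$. Writing $\varphi_s=\Phi_s(1,0)$, we claim that

$$\Theta/C_0\le\varphi_s\le3C_0\Theta,\qquad\Phi_s(1,1)\le\varphi_s/2.\tag{21}$$

For the lower bound, the inner product with the full block sum $\bar{\bf a}$ telescopes to $1$, and Hölder's inequality applies. For the upper bound, let $z_i$ decrease linearly from $1$ to $0$. The ${\bf a}$-part is $\bar{\bf a}/T$, and summation by parts bounds the ${\bf b}$-part by $2\max\|\bar{\bf b}\|_k$. Finally, the constant choice $z_i=1$ gives $\Phi_s(1,1)\le2C_0\kappa\Theta\le\varphi_s/2$.

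*Each block loses at most a constant factor.* Let $\Psi_s$ be the least norm of the part in blocks $s,\dots,B-1$, given $z_{sT}=1$ and $z_N=0$. Then $\Psi_s\le\varphi_s$ and $\|\hat{\boldsymbol\alpha}\|_k=\Psi_0$.

Consider the optimal $z$ in (19). Suppose that $s\le B-2$ and $z_{sT}\ne0$. By homogeneity, the ratio $\rho=z_{(s+1)T}/z_{sT}$ minimizes

$$\Phi_s(1,\rho)^k+|\rho|^k\Psi_{s+1}^k .$$

By (21), the value of this function at $\rho_0\in(0,1)$ is at most

$$\varphi_s^k\big[(1-\rho_0/2)^k+(3C_0^2\rho_0)^k\big].$$

Since $k>1$, a small constant $\rho_0$ makes the bracket at most $(1-2\delta)^k$, for some constant $0<\delta\le1/(3C_0^2)$. On the other hand, $\Phi_s(0,1)\le\frac32\varphi_s$, so $\Phi_s(1,\rho)\ge(1-\frac32|\rho|)\varphi_s$. Hence $|\rho|\ge\delta$.

By induction, $|z_{(B-1)T}|\ge\delta^{B-1}$. The ratio (20) is then at least $\delta^{B-1}\varphi_{B-1}/\varphi_0\ge\delta^B$.

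Now choose $B=\lfloor L/(2\log(1/\delta))\rfloor$. For small $\epsilon_0$ we have $2\le B\le L\le D^{4/(3q+2)}$ and $\delta^B\ge\sqrt\epsilon>2\epsilon$. Even relative accuracy $2\epsilon$ thus requires more than

$$(B-1)T\ge cD^\nu L^{1-\nu}$$

solves.

*The case $\lambda>0$.* Given $({\bf X},{\bf y})$ with orthonormal rows and $\|{\bf y}\|_2=\sqrt2$, consider the over-determined data

$${\bf X}_\omega=\begin{pmatrix}\omega{\bf X}\\ \omega^{-1}{\bf I}\end{pmatrix},\qquad{\bf y}_\omega=\begin{pmatrix}\omega{\bf y}\\ {\bf 0}\end{pmatrix}.$$

In a ridge solve for these data, absorb the known term $\lambda^{-1}\omega^{-2}\|\boldsymbol\alpha\|_2^2$ into $({\bf W},{\bf c})$. Put $\tilde{\bf W}=({\bf W}^{-1}+\lambda\omega^{-2}{\bf I})^{-1}$. Since ${\bf XX}^T={\bf I}$, formula (1) shows that the answer is

$${\bf c}+{\bf W}^{-1}\tilde{\bf W}\big(\mathcal R_0(\tilde{\bf W},{\bf c})-{\bf c}\big),$$

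where $\mathcal R_0$ is the solve for $({\bf X},{\bf y})$ with $\lambda=0$. Each penalized solve is thus simulated by one constrained solve.

Let $\hat{\boldsymbol\alpha}_\omega$ be the penalized estimate and $\hat{\boldsymbol\alpha}$ the constrained one, so that $\sqrt{2/D}\le\|\hat{\boldsymbol\alpha}\|_k\le\sqrt{2D}$. Comparing objective values gives

$$\|\hat{\boldsymbol\alpha}_\omega\|_k^k+\lambda^{-1}\omega^2\|{\bf y}-{\bf X}\hat{\boldsymbol\alpha}_\omega\|_2^2\le\|\hat{\boldsymbol\alpha}\|_k^k+o(1)$$

as $\omega\to\infty$, uniformly in $({\bf X},{\bf y})$. The feasible vector $\hat{\boldsymbol\alpha}_\omega+{\bf X}^T({\bf y}-{\bf X}\hat{\boldsymbol\alpha}_\omega)$ is therefore within $o(1)$ of $\hat{\boldsymbol\alpha}_\omega$ and has constrained objective gap $o(1)$. By (4), $\hat{\boldsymbol\alpha}_\omega\to\hat{\boldsymbol\alpha}$ uniformly.

For a large fixed $\omega$, a penalized method of accuracy $\epsilon$ thus yields a constrained method of accuracy $2\epsilon$ with the same number of solves. The lower bound follows. The bounds on $\|\hat{\boldsymbol\alpha}\|_k$ give $\Lambda=O(\log\log D)$. ∎

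**Remark 2.** In the range of Theorem 2, the terms $L$ and $O(\log\log D)$ are dominated by $D^\nu L^{1-\nu}$. The two theorems therefore match up to a factor depending only on $k$. The lower bound does not cover randomized methods, or methods that read the entries of ${\bf X}$.

### 3.6 Algorithm

The method of Theorem 1 is collected below. Each solve may use whichever form of (1) suits the shape of ${\bf X}$.

1. Take unit weights, or the weights of Lemma 1 if $k<2$. Replace $\epsilon$ by $c\epsilon^q$.
2. If $z_1=0$, return ${\bf 0}$. Otherwise find the least power of two $\tau$ with $\|z_\tau\|_\sigma\le\tau$, and start from its pair.
3. Compute the pair of Lemma 3(c). If it satisfies (14), return its coefficient vector.
4. Set $m=C_2(1+N_\tau(x))$ from the centred pair, and then halve $\tau$.
5. While $m>1$, perform one round of Lemma 2 and replace $m$ by $(1-\eta/2)m$. Then return to step 3.

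Apart from step 1, the additional work averages $O(D)$ scalar operations per solve.

## 4. Case Studies

### 4.1 An under-determined system with three coefficients

Theorem 2 of [2] states that the constrained minimizer is

$$\operatorname{sgn}(\boldsymbol\theta)\circ\big|{\bf X}^T({\bf XX}^T)^{-1}{\bf X}\boldsymbol\theta^{\circ(k-1)}\big|^{\circ\frac1{k-1}},\qquad\boldsymbol\theta=|{\bf X}^T|^{\circ\frac1{k-1}}\big[{\bf X}|{\bf X}^T|^{\circ\frac1{k-1}}\big]^{-1}{\bf y},$$

where $\circ$ marks elementwise operations. Take

$$k=\tfrac32,\qquad{\bf X}=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad{\bf y}=\begin{pmatrix}34\\41\end{pmatrix}.$$

Both inverses exist, and $\boldsymbol\theta=(9,16,25)^T$. The formula returns $\frac19(49,100,289)^T$. Its image under ${\bf X}$ is $\frac19(338,389)^T$, which is not even proportional to ${\bf y}$. The derivation in [2] assumes that the minimizer lies in the range of $|{\bf X}^T|^{\circ1/(k-1)}$, and that assumption fails here. Theorem 1 above applies to this system and returns a feasible vector of any prescribed accuracy.

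### 4.2 Sparse estimates

Suppose that $\hat{\boldsymbol\alpha}$ has only $s_0$ nonzero entries, and use unit weights. The vector $x^*$ has the same support, so the sum in (15) is at most $4s_0/3$. There are $O(\log(D/\epsilon))$ stages in all. Without knowing $s_0$, the same algorithm therefore uses

$$O\big(s_0^\nu\log^{1-\nu}(D/\epsilon)+\log(D/\epsilon)+\Lambda\big)$$

solves, which is only logarithmic in the number of features.

## 5. Conclusion

For every fixed $k>1$, $k\ne2$, the bridge estimate can be computed deterministically from ridge solves, in primal or dual form and for data of any rank. The leading cost $D^\nu\log^{1-\nu}(1/\epsilon)$ improves on the earlier bounds. For large $D$ and small $\epsilon$ with $\log(1/\epsilon)\le D^{4/(3q+2)}$, no deterministic ridge method can improve it by more than a constant factor. The optimal count at still higher accuracy, the effect of randomization, and the endpoint $k=1$ are not settled here.
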